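# The Cost of Learning the Order in Cost-aware Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much regret it takes to learn the *order* of the arms in cost-aware cascading bandits. This regret is known to be bounded in the horizon $T$, but the known bound is exponential in the number of arms $K$. We give an explicit formula that lower bounds the regret of every polynomially consistent policy, and a Cost-aware Cascading algorithm with Deferred Exploration (CC-DE) that attains it. Both bounds hold at all horizons, up to a factor $1\pm\varepsilon$ and an additive error that does not depend on $T$. When all arms are profitable and costs are independent of states, the formula levels off at the order of the sum of inverse gaps over all *pairs* of arms. For $M=o(K)$ evenly spaced arm types with a known common cost, the optimal regret levels off at $\Theta(K^2\log M)$, and we find the exact constant. For $K$ evenly spaced arms it levels off at $\Theta(K^2\log K)$, while the CC-UCB algorithm incurs $\Omega(K^3)$.

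## 1 Introduction

In this paper, we study the ordering regret in the cost-aware cascading bandits (CCB) model of Zhou et al. [2018]. In every step, a learner pulls arms one after another, pays a random cost for each pull, and earns a unit reward if it finds an arm in state 1. The best policy keeps the arms whose success probability exceeds their mean cost, and sorts them by the ratio of the two.

A learner can therefore err by pulling an unprofitable arm, or by pulling arms in the wrong order. Zhou et al. show that under their CC-UCB algorithm the first error costs $O(\log T)$ and the second costs $O(1)$. The bounded term is often the whole regret:

1) *Spectrum access with cheap probing.* If every channel is worth probing, only the probing order has to be learned.

2) *Fault finding.* If a fault is worth far more than any single test, all tests belong on the list, and the expected cost depends only on their order.

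We ask how large this $O(1)$ must be, and what a learner should do to minimize it. The existing argument waits until every arm has been observed at the bottom of the list, which takes exponentially long. Asymptotic lower bounds give no information, since the coefficient of $\log T$ is zero. We make three contributions.

1) We derive a formula $V(T)$ for the optimal regret at every horizon, and prove a finite-time lower bound in terms of it. An arm must be sampled at every depth of the list above its own, and the formula gives the number of samples needed at each depth.

2) We propose the CC-DE algorithm and prove the matching upper bound. The algorithm has no tuning parameter and uses neither $T$ nor the step index. It tests whether an arm belongs near the top of the list by pulling that arm as far *down* the list as the evidence allows.

3) We evaluate the formula for long lists. This gives exact constants for the bounded regret, and shows that CC-UCB can be suboptimal by a factor $\Omega(K/\log K)$.

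## 2 Related Literature

The CCB model extends cascading bandits [Kveton et al., 2015], and is developed further in [Gan et al., 2020]. The ordering bound of Zhou et al. [2018, Lemma 3] contains the terms $\prod_{k\ne j}(1-\theta_k)^{-2}$, where $\theta_k$ is the success probability of arm $k$. Tamakoshi and Ito [2026] improve the gap dependence of the $\log T$ term of CC-UCB, up to additive terms, and prove $\sqrt T$-type bounds. We have seen only their abstract. Near-optimal $\sqrt T$-type bounds are also known for series testing and related problems [Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026]. Such bounds do not locate the level at which the regret stops growing.

Bounded regret for learning an order appears in other cascade models [Cheng et al., 2022; Prakash et al., 2025; Kaluguri and Karamchandani, 2026] and in scheduling [Krishnasamy et al., 2018]. To our knowledge, none of these works determines the optimal size of the bound.

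The closest idea is due to Degenne et al. [2018]. They show that if an ordinary bandit gives a free observation with probability $p$ per step, then $\log T$ in the regret is replaced by $\log(1/p)$, up to constants and iterated logarithms. In a cascade, the learner chooses among many observation rates, one for each position. Each position has its own cost, and both rates and costs depend on the unknown order.

We use several known tools. Lemma 1 is the amortized view of Weitzman's [1979] search problem due to Kleinberg et al. [2016]. The dual form of the divergence, and exploration with probability exponentially small in the evidence, come from Honda and Takemura [2010; 2011]. Our test statistic is a universal portfolio [Cover, 1991], used for bandits by Agrawal et al. [2021]. Exploring with one item per list appears in [Combes et al., 2015]. The lower bound uses the change of measure of Lai and Robbins [1985], applied at a different horizon for each depth.

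## 3 System Model and Problem Formulation

There are $K\ge2$ arms. In step $t$, arm $i$ has a state $X_{i,t}\in\{0,1\}$ and a cost $Y_{i,t}$ in a known interval $[y,\bar y]\subseteq[0,1]$. The pairs $(X_{i,t},Y_{i,t})$ are independent across arms and steps, with an unknown joint law $\nu_i$ and means $(\theta_i,c_i)$. The interval $[0,1]$ gives unknown random costs, and $y=\bar y=c$ gives a known common cost.

In each step the learner pulls distinct arms sequentially and observes their states and costs. It may stop at any time, and it stops at the first state 1. The net reward is the indicator of finding a state 1, minus the costs paid. The regret $R(T)$ is the expected loss in net reward over $T$ steps, relative to the best policy that knows the laws.

**Assumption 1.** For some $a\in(0,1/2)$, all $\theta_i$ and $c_i$ lie in $[a,1-a]$.

The learner does not know $a$. We fix $\varepsilon\in(0,1/4)$, and write $C$ for positive constants that depend only on $a$ and $\varepsilon$ unless stated otherwise.

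The *price* and *weight* of arm $i$ are
$$\rho_i=c_i/\theta_i,\qquad h_i=-\log(1-\theta_i).$$
For a set $S$ of arms let $h(S)=\sum_{i\in S}h_i$, so that all of $S$ has state 0 with probability $e^{-h(S)}$.

Let $p_1<\dots<p_M$ be the distinct prices below 1, and set $p_{M+1}=1$ and $p_{M+2}=\infty$. We call $p_1,\dots,p_{M+1}$ the *levels*. By Assumption 1, all levels are at least $y+a^2$ and all prices are at most $1/a$. The *depths* are
$$H_0=0,\qquad H_m=h(\{i:\rho_i\le p_m\})\ \ (1\le m\le M),\qquad H_{M+1}=\infty .$$

Let $\delta_{jm}=\rho_j-p_m$, and let $\Delta_j$ be the smallest positive $\delta_{jm}$, or $\infty$ if there is none. Let $\Delta$ be the smallest nonzero difference among $\rho_1,\dots,\rho_K,1$, capped at 1. Our additive error is
$$\Phi=\Lambda\Big(K+\sum_{j}\frac1{\Delta_j}\Big),\qquad \Lambda=\log\frac K\Delta .$$

## 4 Offline Policy and Regret Decomposition

The optimal offline policy, UCR-T1, pulls the arms of price below 1 in increasing order of price. We represent stopping by a virtual arm $0$ with $\rho_0=1$. Let $J_t$ be the arm found in state 1 in step $t$, with $J_t=0$ if there is none. Define
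$$\rho^*_t=\min\big(\{1\}\cup\{\rho_i:X_{i,t}=1\}\big),\qquad g_{jm}=\big(\min\{\rho_j,p_{m+1}\}-p_m\big)_+ .$$
We say that step $t$ *errs at level $m$* if $\rho_t^*\le p_m<\rho_{J_t}$.

**Lemma 1.** *For every policy, $\rho_{J_t}\ge\rho_t^*$ and*
$$R(T)=\sum_{t\le T}\mathbb E[\rho_{J_t}-\rho^*_t]=\sum_{m=1}^{M+1}R_m(T),\qquad R_m(T):=\sum_{t\le T}\mathbb E\big[g_{J_tm}\mathbf 1(\rho_t^*\le p_m)\big].$$

**Proof:** The inequality holds by definition. The decision to pull arm $i$ is independent of $(X_{i,t},Y_{i,t})$, so the expected cost paid for it is $\rho_i\mathbb P(J_t=i)$. The expected net reward is thus $\mathbb E[1-\rho_{J_t}]$, and UCR-T1 has $\rho_{J_t}=\rho^*_t$. Finally, the sum of $g_{J_tm}$ over the levels $p_m\ge\rho_t^*$ telescopes to $\rho_{J_t}-\rho_t^*$. ∎

If arm $j$ is pulled $N_{j,T}$ times, then $R_{M+1}(T)=\sum_j(c_j-\theta_j)_+\mathbb E[N_{j,T}]$, which is the direct loss from unprofitable arms. We call the remainder $R^\circ(T)=\sum_{m\le M}R_m(T)$ the *ordering regret*. Comparing the sum with an integral, and treating the last term separately, gives
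$$\sum_{m:\,p_m<\rho_j}\frac{g_{jm}}{\delta_{jm}^2}\le\int_{\Delta_j}^\infty\frac{dx}{x^2}+\frac1{\Delta_j}=\frac2{\Delta_j}.\tag{1}$$

For $q>y$ and an observation $(X,Y)$, let
$$Z(q)=\frac{Y-qX}{q-y}.$$
This is at least $-1$, is nonincreasing in $q$, and has mean zero when $q$ is the price of the arm. For $q<\rho_j$ define
$$d_j(q)=\max_{\lambda\in[0,1]}\mathbb E_{\nu_j}\log(1+\lambda Z(q)).$$

**Lemma 2.** *Let $y+a^2/2\le q\le1$ and $q<\rho_j$, and let $\lambda^*$ attain the maximum.*

1. *$d_j(q)$ is the minimum of $\mathrm{KL}(\nu_j,\nu')$ over laws $\nu'$ of price at most $q$. It is attained by a law of price $q$ that satisfies Assumption 1 with $a^3/3$.*
2. *$d_j(q)\ge a^2(\rho_j-q)^2/2$.*
3. *If $\eta\ge0$ and $q-\eta\ge y+a^2/2$, then $d_j(q-\eta)\le d_j(q)+2\eta/a^2$.*
4. *For $n$ independent observations of arm $j$,*
$$\mathbb P\Big(\sum_{s\le n}\log(1+\lambda^*Z_s(q))\le(1-\varepsilon)n\,d_j(q)\Big)\le e^{-n d_j(q)/C}.$$

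The proof is in Appendix A. With a known common cost, part 1 gives $d_j(q)=d(\theta_j;c/q)$, where $d(\cdot\,;\cdot)$ is the Bernoulli KL divergence.

We can now state the formula. Let $D_m=\min\{\log T,H_m\}$, and for $p_m<\rho_j$ put
$$n_{jm}=\max_{1\le l\le m}\frac{D_m-H_{l-1}}{d_j(p_l)},\qquad V(T)=\sum_{m=1}^{M+1}\ \sum_{j\in[K]:\,\rho_j>p_m}\theta_j\,g_{jm}\,n_{jm}.\tag{2}$$
Let $V^\circ(T)$ be the same sum over $m\le M$.

The intuition is as follows. Before step $e^{H_m}$, an arm $j$ kept behind level $m$ is almost never observed. If it really belonged ahead of level $l$, the learner would have made about $e^{D_m-H_{l-1}}$ errors by step $e^{D_m}$. Ruling this out takes $(D_m-H_{l-1})/d_j(p_l)$ samples, each of which costs $\theta_jg_{jm}$ at level $m$.

## 5 Online Policy

### 5.1 Algorithm and Upper Bound

From the first $n\ge0$ observations of arm $j$, we measure the evidence that its price exceeds $q$ by
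$$W_{j,n}(q)=\frac1{K(n+1)^2}\int_0^1\prod_{s=1}^n\big(1+\lambda Z_s(q)\big)\,d\lambda .$$
This is continuous and nonincreasing in $q>y$, and we set $W_{j,n}(y)=\infty$. The *key* and the *estimated weight* of the arm are
$$\ell_{j,n}=\inf\{q>y:W_{j,n}(q)\le1\},\qquad w_{j,n}=-\log\Big(1-\hat\theta_{j,n}-\sqrt{\tfrac{\log(K(n+1))}{n}}\Big)_+ ,$$
where $\hat\theta_{j,n}$ is the average state and $w_{j,0}=\infty$. We write $W_j,\ell_j,w_j$ for the values at the start of the current step.

**Algorithm 1 (CC-DE).** In each step:

1. Form the *base list* from the arms with key below 1, in increasing order of key, breaking ties by index.
2. Append the virtual arm, with key 1, state 0, no cost, and weight $w_0=h_0=\xi$. Here $\xi$ is a fresh exponential variable of mean 1.
3. Draw a *probe* $j$ uniformly from $[K]$.
4. Go through the base list in order, stopping at the first state 1.
5. After each entry $k$ with state 0, if the probe has not been pulled, check whether some entry $i$ at or before $k$ satisfies
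$$w(\text{entries from $i$ to $k$, inclusive})>\log W_j(\ell_i).\tag{3}$$
If so, pull the probe now. Stop if its state is 1. Otherwise continue, and skip it if it appears later in the list.

Rule (3) delays the probe until the run of failures since entry $i$ is less likely than $1/W_j(\ell_i)$. Stronger evidence against an arm therefore moves its exploration further down the list, where a pull causes less regret.

**Theorem 1.** *Under CC-DE, for every $T\ge1$,*
$$R(T)\le(1+\varepsilon)V(T)+C\Phi,\qquad R^\circ(T)\le(1+\varepsilon)V^\circ(T)+C\Phi .$$

**Remark:** The function $V^\circ(T)$ is constant once $\log T\ge H_M$, so the ordering regret is bounded even when unprofitable arms are present. For a fixed instance, $V(T)/\log T\to\sum_{j:\rho_j>1}(c_j-\theta_j)/d_j(1)$. With a known common cost, this limit is the constant in the lower bound of Zhou et al. [2018].

### 5.2 Analysis of the Upper Bound

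As usual, we regard the successive observations of the arms as independent infinite i.i.d. sequences. Hoeffding's inequality gives
$$\mathbb P(\exists n:\ w_{k,n}<h_k)\le K^{-2},\qquad \sum_{n\ge0}\mathbb P\big(w_{k,n}>(1+\varepsilon)h_k\big)\le C\log K.\tag{4}$$
For the second bound, note that when $n\ge C\log K$ the event forces $\hat\theta_{k,n}-\theta_k\ge1/C$.

We first control the steps in which a key is too high. For $\rho_i<1$, let $\mathcal B_{i,t}$ be the event that in step $t$ we have $\ell_i>\rho_i$ and every arm with key at most $\rho_i$ has state 0.

**Lemma 3.** $\sum_{t\ge1}\mathbb P(\mathcal B_{i,t})\le C$.

**Proof:** Let $\Gamma_t=a^{-|\{k\ne i:\ w_k<h_k\}|}$ in step $t$. Since $h_k\le\log(1/a)$, every set $S$ of arms other than $i$ satisfies $h(S)\le w(S)+\log\Gamma_t$.

Condition on the past, on $\mathcal B_{i,t}$, and on $i$ being the probe. Put $x=\log W_i(\rho_i)>0$. Let $S$ consist of the real arms in the base list that have key above $\rho_i$ and, if $i$ is listed, precede $i$. Their states are independent of the conditioning. At their keys, and at key 1, we have $\log W_i\le x$. There are three cases.

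- If $w(S)>x$, take the shortest initial part of $S$ with estimated weight above $x$. Arm $i$ is pulled if this part fails. Treating its last arm separately, this has probability at least $ae^{-x}/\Gamma_t$.
- If $w(S)\le x$ and $i$ is listed, it is pulled if $S$ fails. This has probability at least $e^{-x}/\Gamma_t$.
- If $w(S)\le x$ and $i$ is not listed, it is pulled if $S$ fails and $\xi>x-w(S)$. This also has probability at least $e^{-x}/\Gamma_t$.

Arm $i$ is the probe with probability $1/K$, so
$$\mathbb P(\mathcal B_{i,t})\le\frac Ka\,\mathbb E\big[\Gamma_tW_i(\rho_i)\mathbf 1(i\text{ is pulled in step }t)\big].$$
Let $\Gamma=a^{-|\{k\neq i:\ \exists n,\ w_{k,n}<h_k\}|}\ge\Gamma_t$. It is independent of the observations of arm $i$, and $\mathbb E\Gamma\le e^{1/a}$ by (4). Each pull increases the sample count, and $\mathbb EZ(\rho_i)=0$. Therefore
$$\sum_t\mathbb P(\mathcal B_{i,t})\le\frac Ka\,\mathbb E\Gamma\sum_{n\ge0}\mathbb EW_{i,n}(\rho_i)\le\frac{e^{1/a}}a\sum_{n\ge0}\frac1{(n+1)^2}.\qquad∎$$

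The next lemma bounds how long the evidence can stay small. Its proof is in Appendix B.

**Lemma 4.** *For $p_m<\rho_j$ and $x\ge0$, let*
$$\mathcal N_{jm}(x)=\{n\ge0:\ \log W_{j,n}(p_l)\le x\,d_j(p_l)\text{ for some }l\le m\}.$$
*Then $\mathbb E|\mathcal N_{jm}(x)|\le x/(1-2\varepsilon)+C\Lambda/\delta_{jm}^2$.*

**Proof of Theorem 1:** Call step $t$ *exceptional* if one of the following holds:

- some $\mathcal B_{i,t}$ occurs;
- an arm with $w_k>(1+\varepsilon)h_k$ is pulled;
- some prefix $P$ of the base list has all states 0 and $h(P)>\log T$.

The third event has probability at most $1/T$. Indeed, if the listed real arms have total weight $b\le\log T$, its probability is $e^{-b}\,\mathbb P(\xi>\log T-b)=1/T$. Otherwise the shortest prefix of weight above $\log T$ must fail. By Lemma 3 and (4), the expected number of exceptional steps up to $T$ is at most $CK\log K$. Each contributes at most $1/a$ over all levels, so together they contribute at most $C\Phi$.

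Now consider a non-exceptional step that errs at level $m$. We claim that $J_t$ is a real arm, and that every entry reached while going through the base list has key at most $p_m$. This is clear for $m=M+1$. For $m\le M$, some arm $i$ with $\rho_i\le p_m$ has state 1. Since $\mathcal B_{i,t}$ fails, some arm with key at most $\rho_i$ has state 1, and the step ends no later than that arm. This proves the claim. We distinguish two cases.

*i) The step pulls an arm $k$ with $\ell_k\le p_m<\rho_k$, and either $m\le M$ or $k=J_t$.* Then $g_{J_tm}=g_{km}$, because for $m\le M$ both equal $p_{m+1}-p_m$. Also $W_k(p_m)\le1$, so the sample count of $k$ lies in $\mathcal N_{km}(0)$. By Lemma 4 and (1), the total contribution of this case is at most
$$\sum_{k,m:\,p_m<\rho_k}g_{km}\,\mathbb E|\mathcal N_{km}(0)|\le C\Phi .$$

*ii) Otherwise.* Then $j=J_t$ has key above $p_m$. It was therefore pulled by rule (3), right after a prefix $P$ of the base list had failed. If $m\le M$, all entries of $P$ are real arms of price at most $p_m$. Since the step is not exceptional, $h(P)\le D_m$ for every $m$.

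Let $S$ be a final segment of $P$ that satisfies (3), and let $i$ be its first entry. Let $l\le m$ be the smallest index with $p_l\ge\ell_i$. Every arm $k$ with $\rho_k<p_l$ lies in $P\setminus S$. If not, then $\ell_k\ge\ell_i>\rho_k$, and all arms with key at most $\rho_k$ precede $i$ and have failed, so $\mathcal B_{k,t}$ would occur. Hence $h(S)\le D_m-H_{l-1}$, and
$$\log W_j(p_l)\le\log W_j(\ell_i)<w(S)\le(1+\varepsilon)(D_m-H_{l-1})\le(1+\varepsilon)\,n_{jm}\,d_j(p_l).$$

So $j$ is pulled with its sample count in $\mathcal N_{jm}((1+\varepsilon)n_{jm})$. That event is independent of $X_{j,t}$, and $J_t=j$ requires $X_{j,t}=1$. By Lemma 4, this case contributes at most
$$\sum_{j:\,\rho_j>p_m}\theta_jg_{jm}\Big(\frac{1+\varepsilon}{1-2\varepsilon}\,n_{jm}+\frac{C\Lambda}{\delta_{jm}^2}\Big)$$
to $R_m(T)$. Summing over $m\le M+1$ or over $m\le M$, using (1), and rescaling $\varepsilon$ gives both bounds. ∎

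## 6 Lower Bound

A policy that always plays one list has zero regret on some instances, so a lower bound needs a consistency condition. Since $K$ is allowed to grow, the condition must control the dependence on $K$.

**Definition 1.** A policy, defined for all $K$, is *polynomially consistent* if for every $a$ there is a $\kappa(a)$ such that
$$R(T)\le\big(K\log(eT)/\Delta\big)^{\kappa(a)}$$
for all $K$, all $T$, and all instances that satisfy Assumption 1 with $a$.

Any guarantee of the form $\mathrm{poly}(K,1/\Delta)\log(eT)$ qualifies, and bounded regret is not required. CC-DE qualifies by Theorem 1 and Lemma 2(2).

**Theorem 2.** *Under any polynomially consistent policy, for all $T\ge1$ and $m\le M+1$,*
$$R_m(T)\ge(1-\varepsilon)\sum_{j\in[K]:\,\rho_j>p_m}\theta_jg_{jm}\Big(n_{jm}-\frac{C\Lambda}{\delta_{jm}^2}\Big)_+,$$
*where $C$ also depends on $\kappa(a^3/3)$. In particular,*
$$R(T)\ge(1-\varepsilon)V(T)-C\Phi,\qquad R^\circ(T)\ge(1-\varepsilon)V^\circ(T)-C\Phi .$$

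**Proof:** Fix $m$ and an arm $j$ with $\rho_j>p_m$. Call a pull of $j$ *early* if the arms of price at most $p_m$ not yet pulled in that step have total weight at least $\log(1/\varepsilon)$. For $m=M+1$, call every pull early. Let $A_j$ be the expected number of early pulls up to step $T$.

Given an early pull, $J_t=j$ and $\rho_t^*\le p_m$ hold with probability at least $(1-\varepsilon)\theta_j$. Thus
$$R_m(T)\ge(1-\varepsilon)\sum_j\theta_jg_{jm}A_j.\tag{5}$$

Let $T_0=\lceil e^{D_m}\rceil\le T$. Let $N$ be the number of pulls of $j$ up to step $T_0$, and put $n=\mathbb EN$. A pull that is not early follows failures of total weight above $H_m-\log(1/\varepsilon)$. Within a step, the product of $e^{h_k}(1-X_{k,t})$ over the pulled arms is a nonnegative martingale of mean one. Such a pull therefore has probability at most $e^{-H_m}/\varepsilon$ per step, and
$$A_j\ge n-2/\varepsilon.\tag{6}$$

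It remains to bound $n$. Let $l$ attain the maximum in (2), and put
$$x=D_m-H_{l-1}=n_{jm}d_j(p_l)\ge0,\qquad \eta=\varepsilon a^4\Delta^2/4,\qquad q=p_l-\eta .$$
By Lemma 2(2) and 2(3), $d_j(q)\le(1+\varepsilon)d_j(p_l)$. Replace $\nu_j$ by the law of price $q$ from Lemma 2(1), and mark quantities in the new instance with a prime. Its minimum gap is at least $\eta$, so
$$R'(T_0)\le\big(K\log(eT_0)/\eta\big)^{\kappa(a^3/3)}.\tag{7}$$

Let $F$ count the steps up to $T_0$ in which arm $j$ has state 1 and all other arms of price below $p_l$ have state 0. In the new instance, $F$ is binomial with mean
$$s=\theta_j'T_0e^{-H_{l-1}}\ge a^3e^x/3 .$$
In each such step, either $j$ is pulled or $\rho_{J_t}-\rho^*_t\ge\eta$. By Lemma 1 and the inequalities of Chebyshev and Markov,
$$\mathbb P'(N<s/4)\le\mathbb P'(F<s/2)+\frac{4R'(T_0)}{\eta s}\le\frac4s\Big(1+\frac{R'(T_0)}\eta\Big).$$
Markov's inequality also gives $\mathbb P(N\ge s/4)\le4n/s$.

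By the chain rule, the KL divergence between the two laws of the history up to $T_0$ is $n\,d_j(q)$. The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $E$ [Lattimore and Szepesvári, 2020, Theorem 14.2]. It yields
$$(1+\varepsilon)\,n\,d_j(p_l)\ge\log s-\log\big(8(n+1+R'(T_0)/\eta)\big).$$

Suppose $n\le n_{jm}$. Then $n\le Cx/\Delta^2$, and in any case $\log(eT_0)\le x+CK$. By (7), the right side is at least $x-C\Lambda-C\log(1+x)$, which is at least $(1-\varepsilon)x-C\Lambda$ for a larger $C$. Lemma 2(2) now gives
$$n\ge\frac{1-\varepsilon}{1+\varepsilon}\,n_{jm}-\frac{C\Lambda}{\delta_{jm}^2}.$$
This holds trivially if $n>n_{jm}$. Combining it with (5), (6) and $A_j\ge0$, and rescaling $\varepsilon$, proves the first claim. The other two follow from (1). ∎

## 7 Examples

We now evaluate the bounds when all prices are below 1, so that the whole regret is ordering regret. We call $\sup_TR(T)$ the *plateau* of a policy, and write $V(\infty)=\sup_TV(T)$.

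### 7.1 The Optimal Plateau

**Lemma 5.** *If all prices are below 1 and each cost is independent of its state, then, up to factors depending only on $a$,*
$$V(\infty)\asymp\sum_{i,j:\ \rho_i<\rho_j}\frac1{\rho_j-\rho_i}.$$

This sum has one term for each pair of arms, whereas $\Phi$ has one term for each arm. Theorems 1 and 2 give the exact leading constant along every sequence of instances with fixed $a$ and $\Phi=o(V)$.

The following family scales up the synthetic experiment of Zhou et al. [2018], with all arms made profitable. Fix $0<c<\theta_-<\theta_+<1$. All arms have the known cost $c$. There are $K/M$ arms at each of $M$ evenly spaced success probabilities from $\theta_-$ to $\theta_+$. Below, a value is *optimal* if CC-DE achieves it and no polynomially consistent policy does better, to the stated precision.

**Corollary 1.** *As $K\to\infty$, the following hold.*

1. *If $M=2$ and $T=\lceil e^{\tau K}\rceil$ for a fixed $\tau>0$, the optimal regret is*
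$$(1+o(1))\,K^2\,\frac{c(\theta_+-\theta_-)}{2\theta_+\,d(\theta_-;\theta_+)}\,\min\Big\{\tau,\ \frac12\log\frac1{1-\theta_+}\Big\}.$$
*Setting $\tau=\infty$ gives the optimal plateau.*
2. *If $M\to\infty$ and $M=o(K)$, the optimal plateau is*
$$(1+o(1))\,K^2\log M\;\frac{c}{2(\theta_+-\theta_-)^2}\int_{\theta_-}^{\theta_+}(1-\theta)\log\frac1{1-\theta}\,d\theta .$$
3. *If $M=K$, the optimal plateau is $\Theta(K^2\log K)$. This also holds when the learner knows only that costs lie in $[0,1]$.*

Lemma 5 and Corollary 1 are proved in Appendix C.

### 7.2 Comparison with CC-UCB

After pulling every arm once, CC-UCB gives arm $k$ in step $s$ the index
$$\frac{\hat\theta_k+u_k}{\max\{\hat c_k-u_k,\epsilon_0\}},\qquad u_k=\sqrt{\frac{\alpha\log s}{N_k}},$$
where $N_k$ is its sample count and $\hat\theta_k,\hat c_k$ are its sample means. It lists the arms of index above 1 in decreasing order of index. An arm near the bottom of the list is first observed regularly when $\log s$ is of order $K$. By then the padding is far wider than a comparison with its neighbors requires.

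**Theorem 3.** *Take $M=K$, $c=1/4$ and $[\theta_-,\theta_+]=[1/2,3/4]$. For every fixed $\alpha\ge1.5$ and $\epsilon_0\in(0,1/4)$, the plateau of CC-UCB is $\Omega(K^3)$.*

The proof is in Appendix D. On the same instance, CC-DE has plateau $O(K^2\log K)$ without knowing the cost.

## 8 Conclusions

We characterized the regret of learning the order in the CCB model. Formula (2) gives the optimal regret at all horizons, up to a factor $1\pm\varepsilon$ and the additive error $C\Phi$, and deferred exploration attains it. The bounded term is governed by a sum over pairs of arms, and CC-UCB can miss it by a factor nearly linear in $K$.

The results have three limits. With $K$ evenly spaced arms, $\Phi$ and $V(\infty)$ have the same order, so we obtain the rate but not the constant. We do not track the dependence of $C$ on $a$. Finally, a learner told in advance that its unknown costs are independent of the states may achieve a smaller constant than (2).

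## A Proof of Lemma 2

Write $Z=Z(q)$, so that $-1\le Z\le2/a^2$ and $\mathbb EZ>0$. The function $\lambda\mapsto\mathbb E\log(1+\lambda Z)$ is concave with positive derivative at 0, so $\lambda^*>0$. Its left derivative at $\lambda^*$ is
$$\mu=\mathbb E\frac{Z}{1+\lambda^*Z}\ge0 .$$
We have $\mu=0$ unless $\lambda^*=1$, in which case $\mathbb P(Z=-1)=0$. In both cases $\mathbb E[1/(1+\lambda^*Z)]=1-\mu$.

*Part 1.* Let $\nu'$ be the measure $\nu_j/(1+\lambda^*Z)$ plus an atom of mass $\mu$ at $(1,y)$, where $Z=-1$. It is a probability law with $\mathbb E'Z=0$ and $\mathrm{KL}(\nu_j,\nu')=d_j(q)$. Since $\nu'\ge(a^2/3)\nu_j$, its means lie in $[a^3/3,1-a^3/3]$, and its price is $q$. Conversely, any law $\nu'$ of price at most $q$ has $\mathbb E'Z\le0$. The variational formula for the divergence then gives
$$\mathrm{KL}(\nu_j,\nu')\ge d_j(q)-\log\mathbb E'[1+\lambda^*Z]\ge d_j(q).$$

*Part 2.* The variable $Y-qX$ lies in $[-1,1]$. Its mean is $\theta_j(\rho_j-q)$ under $\nu_j$ and zero under the minimizing law. The total variation distance is thus at least $a(\rho_j-q)/2$, and Pinsker's inequality applies.

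*Part 3.* We have $1+Z(q)=(Y-y+q(1-X))/(q-y)$. Hence, for all $\lambda\in[0,1]$,
$$1+\lambda Z(q-\eta)\le\frac{q-y}{q-\eta-y}\,\big(1+\lambda Z(q)\big).$$
The logarithm of the ratio is at most $2\eta/a^2$.

*Part 4.* Let $U=\log(1+\lambda^*Z)\le u_0:=\log(3/a^2)$, and let $\psi(u)=e^{-u}-1+u$. Since $\mathbb Ee^{-U}\le1$, we have $\mathbb E\psi(U)\le d_j(q)$.

Put $b=1+u_0/2$. For $s\in[0,1]$ and $u\le u_0$, we have $\psi(su)\le bs^2\psi(u)$. For $u\le0$ this follows from the power series, and for $u\ge0$ it follows from $u^2/(2+u)\le\psi(u)\le u^2/2$. Therefore
$$\mathbb Ee^{-sU}\le\exp\big(-(s-bs^2)d_j(q)\big).$$
The Chernoff bound with $s=\varepsilon/(2b)$ gives the probability bound $\exp(-n\varepsilon^2d_j(q)/(4b))$. ∎

## B Proof of Lemma 4

Fix $l\le m$. Let $\Pi(\lambda)=\prod_{s\le n}(1+\lambda Z_s(p_l))$, and let $\lambda^*$ attain $d_j(p_l)$. Each factor is affine and nonnegative on $[0,1]$. So for $u\in[0,1]$ and $z\in\{0,1\}$,
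$$\Pi\big((1-u)\lambda^*+uz\big)\ge(1-u)^n\,\Pi(\lambda^*).$$
Integrating on both sides of $\lambda^*$ gives $\int_0^1\Pi\ge\Pi(\lambda^*)/(n+1)$. Hence
$$\log W_{j,n}(p_l)\ge\log\Pi(\lambda^*)-\log\big(K(n+1)^3\big).$$

We have $d_j(p_l)\ge a^2\delta_{jm}^2/2$ and $\Delta\le\delta_{jm}\le1/a$. Take $n_1=C\Lambda/\delta_{jm}^2$ with $C$ large. Then $\log(K(n+1)^3)\le\varepsilon n\,d_j(p_l)$ for all $n\ge n_1$.

For $n\ge\max\{n_1,x/(1-2\varepsilon)\}$, the event $\log W_{j,n}(p_l)\le x\,d_j(p_l)$ therefore implies $\log\Pi(\lambda^*)\le(1-\varepsilon)n\,d_j(p_l)$. By Lemma 2(4), this has probability at most $e^{-n\delta_{jm}^2/C'}$, with $C'$ depending only on $a$ and $\varepsilon$. The sum over these $n$ and over at most $K+1$ values of $l$ is $O(1/\delta_{jm}^2)$. Adding the number of smaller $n$ proves the lemma. ∎

## C Proofs of Lemma 5 and Corollary 1

**Lemma 5.** We first show that $d_j(q)\asymp(\rho_j-q)^2$ for every level $q<\rho_j$. The lower bound is Lemma 2(2). If $\rho_j-q\le a^2/2$, keep the cost law and raise the success probability to
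$$\theta'=c_j/q\le\theta_j+(\rho_j-q)/a\le1-a/2 .$$
This gives $d_j(q)\le d(\theta_j;\theta')=O((\rho_j-q)^2)$. For larger gaps, use $d_j(q)\le\log(3/a^2)$.

Put $x_i=\rho_j-\rho_i$ for the arms cheaper than $j$. At $T=\infty$ we then have
$$\sum_mg_{jm}n_{jm}\asymp\int_0^\infty f(u)\,du,\qquad f(u)=\sup_{v\ge u}\frac{|\{i:u\le x_i\le v\}|}{v^2}.$$
Taking $v=2u$ for the lower bound,
$$\frac{|\{i:u\le x_i\le2u\}|}{4u^2}\le f(u)\le\sum_{i:\,x_i\ge u}\frac1{x_i^2}.$$
The two sides integrate to $\sum_i1/(4x_i)$ and $\sum_i1/x_i$. Summing over $j$ proves the lemma. ∎

**Corollary 1.** In this family $\Phi=O(KM\log K)$. Part 1 follows by substituting into (2), applying Theorems 1 and 2, and letting $\varepsilon\to0$ after $K\to\infty$.

In part 2 we have $M\log K=o(K\log M)$, so it suffices to evaluate $V(\infty)$. Let $\sigma=(\theta_+-\theta_-)/(M-1)$ and $h(\theta)=-\log(1-\theta)$. For an arm $j$ at level $k$ with success probability $\theta$, and for $1\le u<k$,
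$$n_{j,k-u}=\frac KM\max_{u\le v<k}\frac{\sum_{z=u}^vh(\theta+z\sigma)}{d(\theta;\theta+v\sigma)}.$$
The ratio is $O(M^2/v)$ and $g_{j,k-u}=O(1/M)$, so the corresponding term of (2) is $O(K/u)$.

Fix a small $\gamma>0$. The terms with $u\notin[1/\gamma,\gamma^2M]$ contribute $O(K^2\log(1/\gamma))$ in total. The arms with $k\le\gamma M$ contribute $O(\gamma K^2\log M)$.

For the remaining terms, $v=2u$ is admissible and gives a ratio of order $M^2/u$. The maximum is therefore attained at some $v=O(u)$. In that range, up to factors $1+O(\gamma)$,
$$d(\theta;\theta+v\sigma)\approx\frac{v^2\sigma^2}{2\theta(1-\theta)},\quad h(\theta+z\sigma)\approx h(\theta),\quad g_{j,k-u}\approx\frac{c\sigma}{\theta^2},\quad\max_v\frac{v-u+1}{v^2}\approx\frac1{4u}.$$
Hence
$$\theta\,g_{j,k-u}\,n_{j,k-u}=(1+O(\gamma))\,\frac{Kc(1-\theta)h(\theta)}{2M\sigma\,u}.$$
The sum of $1/u$ is $(1+o(1))\log M$, and $M\sigma\to\theta_+-\theta_-$. The sum over arms is a Riemann sum. Letting $\gamma\to0$ gives part 2.

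In part 3, Lemma 5 gives $V(\infty)=\Theta(K^2\log K)$ for either cost interval, and Theorem 1 gives the upper bound. For the lower bound, index the arms by increasing price. Take $j>K/2$ and $m=j-u$ with $\log^2K\le u\le K/4$. Choosing $l=j-2u$ gives $n_{jm}=\Omega(K^2/u)$, while $\Lambda/\delta_{jm}^2=O(K^2\log K/u^2)$ is of smaller order. Since $g_{jm}=\Omega(1/K)$, summing the first bound of Theorem 2 gives $\Omega(K^2\log K)$. ∎

## D Proof of Theorem 3

Index the arms by increasing price, so that arm $j$ has level $j$. Let $K$ be large, fix $K/2<j<K$, and set
$$n=\lfloor10^{-7}K^3\rfloor,\qquad t=\lfloor ne^{H_{j-1}}/8\rfloor,\qquad v=\sqrt{\alpha\log t/n}.$$
Then $K/4\le\log t=O(K)$, so $1000/K\le v=O(1/K)$.

We show that the expected number of errors at levels $j-1$ and $j$ up to step $t$ is at least $n/36$. Each error costs $\Omega(1/K)$ in Lemma 1, so summing over $j$ proves the theorem.

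*Case 1: $\mathbb P(N_{j,t}>n)\ge1/4$.* Then $\mathbb EN_{j,t}\ge n/4$. The expected number of steps in which arms $1,\dots,j-1$ all have state 0 is at most $n/8$. Discounting the initial pull, arm $j$ is pulled ahead of a cheaper arm at least $n/9$ times in expectation. Each such pull is an error at level $j-1$ with probability at least $1/4$.

*Case 2: $\mathbb P(N_{j,t}\le n)\ge3/4$.* Call a step $s\in(t/2,t]$ *marked* if arms $1,\dots,j-25$ have state 0 and arm $j$ has state 1. Since every $h_k\ge\log2$, the number of marked steps is binomial with mean at least $2^{24}n/33$. By the inequalities of Chebyshev and Hoeffding, the following hold together with probability at least $1/2$:

- $N_{j,t}\le n$;
- there are at least $3\cdot10^5n$ marked steps;
- $|\hat\theta_{k,N}-\theta_k|\le\sqrt{\log t/N}$ for all $k$ and all $N\le t+1$.

On this event, in every step $s\in(t/2,t]$ we have $|\hat\theta_k-\theta_k|\le5u_k/6$ for all $k$, and $u_j\ge0.9v$. The index of $j$ is thus at least $4(\theta_j+v/7)$, and $j$ is listed.

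Let $j-24\le k<j$ and suppose $N_k\ge10^4n$. Then $u_k\le v/100$, so the index of $k$ is at most
$$\frac{\theta_k+2u_k}{1/4-u_k}\le4(\theta_k+10u_k)\le4\Big(\theta_j+\frac{24}K+\frac v{10}\Big)<4\Big(\theta_j+\frac v7\Big).$$
Each of these 24 arms is therefore pulled ahead of $j$ in at most $10^4n$ of the steps in $(t/2,t]$.

A marked step ends at an arm $J_s\ge j-24$ that is listed no later than $j$. At most $n$ marked steps end at $j$, and at most $24\cdot10^4n$ end at one of the arms $j-24,\dots,j-1$. At least $n$ marked steps thus have $J_s>j$, and each errs at level $j$. The expected number of such errors is at least $n/2$. ∎
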